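\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\IM}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\RE}{Re}

\begin{document}

\title{Formation control from the midpoint:
a short proof of the spectral stability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theran, Zelazo, Dewar and Schulze showed that a compatible
distance-based formation controller is locally exponentially stable at
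a regular target of a rigid graph exactly when the negative of its
edge operator is Hurwitz on the image of the rigidity matrix. Here
stability is meant with constants that are uniform near the target.
We give a short, self-contained proof of this criterion and of the
accompanying edge-to-node convergence theorem. The edge error always
lies in the image of the rigidity matrix at the midpoint between the
configuration and the target. This lets us replace the edge operator,
without changing the dynamics, by a matrix to which Lyapunov's equation
applies on the whole edge space. A single inequality then gives both
sufficiency and necessity. The proof uses no manifold of feasible
measurements, no change of coordinates and no variational equation.
\end{abstract}

\section{Introduction}

In distance-based formation control, a team of agents must assume a
given shape by correcting the errors in some of their mutual distances.
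For the gradient law of \cite{Krick}, convergence near an
infinitesimally rigid target is exponential \cite{Sun}, and it is
naturally studied through the edge lengths \cite{DF}. When the graph
has redundant edges, however, these lengths cannot vary independently.
In the plane, \cite{Mou} dealt with this by using the inverse function
theorem to express all the errors through those of a minimally rigid
subgraph.

With directed sensing the gradient structure is no longer available,
and earlier work relied on persistence \cite{Hendrickx} and on gain
design for particular architectures \cite{Yu}. Building on \cite{TZS},
Theran, Zelazo, Dewar and Schulze \cite{TZDS} treated both kinds of
sensing through one family of \emph{compatible controllers}. Their main
stability theorem \cite[Thm.~II.7]{TZDS} characterizes local
exponential stability, at a regular target of a rigid graph, by the
spectrum of one linear operator on the feasible edge velocities. The
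proof works on the manifold of feasible measurements. For sufficiency
it combines an estimate for secants of this manifold with a trapping
lemma and an edge-to-node theorem \cite[Thm.~II.5]{TZDS}. For necessity
it chooses a local section of the distance map and differentiates the
flow with respect to the initial condition.

There is also a route through the general theory of manifolds of
equilibria, and the node-space form of the spectral condition is a
standard hypothesis in formation control (see, e.g.,
\cite[Assumption~1]{GdM}). Sufficiency can be deduced from the
generalized principle of linearized stability, whose direct proof in
\cite{PSZ} splits the spectrum, straightens the manifold of equilibria
and estimates the resulting normal form. Equivalences between nonlinear
and linearized transverse stability are proved in \cite{AJP}, in
coordinates adapted to the invariant manifold. On this route one must
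construct the coordinates and prove the general theorem, and then
translate its spectral condition to edge space.

This paper is concerned with the following question:
\begin{center}
\emph{Can both directions of the criterion be read off from the edge
error itself, with no reduction to independent coordinates?}
\end{center}
They can, because squared lengths are quadratic. The edge error lies
\emph{exactly} in the image of the rigidity matrix at the midpoint of
the current and target configurations. We may therefore add to the edge
operator the projector onto the orthogonal complement of that image.
The dynamics do not change, but at the target the zero eigenvalues
caused by redundant edges are moved to $1$.

After this step, one Lyapunov equation produces a quadratic form $W$ in
the edge error for which $e^{2ct}W$ is nonincreasing near the target.
If the spectral condition holds, then $W$ is positive definite and the
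error decays. If the controller is exponentially stable, then
$e^{2ct}W$ tends to zero, so $W$ was nonnegative from the start, and
this forces the spectral condition. We obtain Theorems II.5 and II.7 of
\cite{TZDS} in full, in every dimension and for every compatible
controller, at any locally rigid target where the rigidity matrix has
maximal rank. We do not revisit the admissibility theory of that paper.

The ingredients are classical. The midpoint identity is the one behind
the averaging technique of rigidity theory, associated with Whiteley
(see \cite[Sec.~2.6]{Izmestiev}). The use of a shifted Lyapunov
equation and a possibly indefinite form to detect instability comes
from the method of Lyapunov and Chetaev (see \cite[Ch.~4]{Khalil}).
Confining a trajectory by integrating its speed is used in both
\cite{PSZ} and \cite{TZDS}. What we add is the modified edge operator
of Lemma~\ref{lem:midpoint}, which we have not seen elsewhere, and the
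resulting joint proof of the two directions.

\paragraph*{Notations}
Vector norms are Euclidean and matrix norms are the induced ones. The
image and rank of a matrix $X$ are $\IM X$ and $\rk X$. For symmetric
$X$, the relations $X\succ0$ and $X\succeq0$ mean positive definite and
positive semidefinite. A square matrix is \emph{Hurwitz} when all its
eigenvalues have negative real part. Eigenvectors of an operator on a
real subspace are taken in the complexification of that subspace.

\section{The Spectral Criterion\\ for Formation Control}

Let $\G=(\V,\E)$ be a graph with $n$ vertices and at least one edge,
and let $p=(p_1,\ldots,p_n)\in\R^{dn}$ collect the positions of the
agents. The rigidity matrix $R(p)$ and the distance map $F$ are given,
for $ij\in\E$ and $u\in\R^{dn}$, by
\[
  (R(p)u)_{ij}=\langle p_i-p_j,u_i-u_j\rangle,
  \quad F(p)_{ij}=\|p_i-p_j\|^2 .
\]
Thus ${\rm d}F_p=2R(p)$. We fix a target $p^*$ and write
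\[
  \delta(p):=F(p^*)-F(p),\qquad T:=\IM R(p^*)
\]
for the \emph{edge error} and the space of feasible edge velocities at
the target.

\begin{assumption}\label{as:target}
The target has the following two properties:
\begin{enumerate}[(i)]
  \item $\rk R(p)\le\rk R(p^*)$ for all $p\in\R^{dn}$;
  \item $(\G,p^*)$ is locally rigid, i.e., every $q$ sufficiently close
    to $p^*$ with $\delta(q)=0$ is congruent to $p^*$.
\end{enumerate}
\end{assumption}

Both properties are part of the hypothesis in
\cite[Assumption~II.1]{TZDS} that $\G$ is $d$-rigid and $p^*$ is
regular. In that paper $T$ is denoted $T_{m^*}\mathcal Q$.

\subsection{Compatible controllers and edge-to-node convergence}

The state in \cite{TZDS} is a pair $(p,m)$ with $m=F(p)$. Since $p$
determines $m$, we use $p$ alone.

\begin{definition}[Compatible controller]\label{def:controller}
A \emph{compatible controller} is a smooth map
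$\nu:V\to\R^{dn\times|\E|}$ on an open neighborhood $V$ of $p^*$. Its
\emph{edge operator} is $\eta(p):=2R(p)\nu(p)$, and its closed-loop
system is
\begin{equation}\label{eq:loop}
  \dot p=\nu(p)\delta(p),\qquad p(0)=p^0 .
\end{equation}
\end{definition}

Along solutions, the chain rule gives $\dot\delta=-\eta(p)\delta$. The
operator $\eta^*:=\eta(p^*)$ has its image in $T$, so it restricts to
an operator
\[
  A:=\eta^*|_T:T\to T .
\]

\begin{definition}[Local exponential stability]\label{def:les}
The controller is \emph{locally exponentially stable} at $p^*$ if there
are a neighborhood $U$ of $p^*$ and constants $K_0,c_0>0$ with the
following property. For each $p^0\in U$, the solution of
\eqref{eq:loop} exists for all $t\ge0$, and some $q\in U$ congruent to
$p^*$ satisfies
\begin{equation}\label{eq:les}
  \|p(t)-q\|\le K_0e^{-c_0t},\qquad t\ge0 .
\end{equation}
\end{definition}

This is \cite[Def.~II.4]{TZDS} with the constants made explicit. The
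necessity proof there also takes the constants to be independent of
$p^0$, and it starts from the estimate \eqref{eq:edge} below, which
implies \eqref{eq:les}. Example~\ref{ex:uniform} shows that the
criterion is false if no uniformity is required.

We first pass from edges to nodes. The hypothesis is needed only while
the trajectory is near the target, so no separate trapping lemma will
be required.

\begin{theorem}[Edge-to-node convergence]\label{thm:node}
Let Assumption~\ref{as:target} hold. Suppose there are $C,c>0$ and a
neighborhood $V_0\subseteq V$ of $p^*$ such that every solution of
\eqref{eq:loop} starting in $V_0$ satisfies
\begin{equation}\label{eq:edge}
  \|\delta(p(t))\|\le Ce^{-ct}\|\delta(p^0)\|
\end{equation}
for as long as it remains in $V_0$. Then there are $K>0$ and a
neighborhood $U$ of $p^*$ such that every solution starting in $U$
remains in $V_0$ for all $t\ge0$ and satisfies
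\begin{equation}\label{eq:node}
  \|p(t)-q\|\le Ke^{-ct}\|\delta(p^0)\|
\end{equation}
for some $q\in U$ congruent to $p^*$. In particular, the controller is
locally exponentially stable at $p^*$.
\end{theorem}

\begin{proof}
Let $B\subseteq V_0$ be a closed ball about $p^*$, of radius $r>0$, in
which all zeros of $\delta$ are congruent to $p^*$. Choose
$K>(C/c)\max_B\|\nu\|$ and put
\[
  U:=\{p:\|p-p^*\|+K\|\delta(p)\|<r\}.
\]
Let $p^0\in U$. While the solution remains in $B$, its speed is at most
$cKe^{-ct}\|\delta(p^0)\|$, and so
\begin{equation}\label{eq:length}
  \|p(t)-p(s)\|\le Ke^{-cs}\|\delta(p^0)\|,\qquad 0\le s\le t .
\end{equation}
Taking $s=0$ gives
\[
  \|p(t)-p^*\|\le\|p^0-p^*\|+K\|\delta(p^0)\|<r .
\]
Hence the solution never reaches the boundary of $B$, and it exists for
all time. By \eqref{eq:length} it has a limit $q$ satisfying
\eqref{eq:node}. We have $\|q-p^*\|<r$ by the last display and
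$\delta(q)=0$ by \eqref{eq:edge}, so $q$ lies in $U$ and is congruent
to $p^*$. Finally, $K\|\delta(p^0)\|<r$ gives \eqref{eq:les} with
$K_0=r$ and $c_0=c$.
\end{proof}

\subsection{The criterion}

We can now state the main theorem of \cite{TZDS}.

\begin{theorem}[Spectral criterion]\label{thm:main}
Let Assumption~\ref{as:target} hold. A compatible controller is locally
exponentially stable at $p^*$ if and only if $-A$ is Hurwitz. In that
case, \eqref{eq:edge} and \eqref{eq:node} hold for all $t\ge0$ and all
$p^0$ near $p^*$, with constants independent of $p^0$. A sufficient
condition is that $\langle v,\eta^*v\rangle>0$ for every nonzero
$v\in T$.
\end{theorem}

The proof rests on two lemmas. The first contains all the geometry.

\begin{lemma}[Midpoint lemma]\label{lem:midpoint}
Under Assumption~\ref{as:target}(i), there is a continuous map $M$ from
a neighborhood of $p^*$ to $\R^{|\E|\times|\E|}$ such that
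$\dot\delta=-M(p)\delta$ along solutions of \eqref{eq:loop} in that
neighborhood, and
\begin{equation}\label{eq:block}
  M(p^*)=\begin{bmatrix}A&\ast\\0&I\end{bmatrix}
  \quad\text{on } T\oplus T^\perp .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar p:=\frac12(p+p^*)$. Applying
$\|a\|^2-\|b\|^2=\langle a+b,a-b\rangle$ to each edge gives
\begin{equation}\label{eq:mid}
  \delta(p)=-2R(\bar p)(p-p^*).
\end{equation}
Let $\Pi(p)$ be the orthogonal projector onto $\IM R(\bar p)$, and set
\[
  M(p):=\eta(p)+I-\Pi(p).
\]
By \eqref{eq:mid}, $M(p)\delta(p)=\eta(p)\delta(p)$, which gives the
differential equation. Since $\IM\eta^*\subseteq T$ and $\Pi(p^*)$
projects onto $T$, we get \eqref{eq:block}.

For continuity, select columns of $R(p^*)$ that form a basis of $T$,
and let $S(p)$ consist of the same columns of $R(\bar p)$. For $p$ near
$p^*$ they remain independent, so they span $\IM R(\bar p)$ by
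maximality of the rank. Thus $\Pi=S(S^\top S)^{-1}S^\top$ is continuous
there.
\end{proof}

The second lemma is the textbook fact about Lyapunov's equation. For
completeness, it is proved in the Appendix.

\begin{lemma}\label{lem:lyapunov}
Let $X$ be a real square matrix such that $\lambda+\lambda'\ne0$ for
all eigenvalues $\lambda,\lambda'$ of $X$. Then $X^\top H+HX=I$ has a
unique real solution $H$, and it is symmetric. If $-X$ is Hurwitz, then
$H\succ0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For all but finitely many $c>0$, Lemma~\ref{lem:lyapunov} applies to
$M(p^*)-cI$. Given such a $c$, write $X(p):=M(p)-cI$ and let $H$ be the
symmetric solution of
\begin{equation}\label{eq:lyap}
  X(p^*)^\top H+HX(p^*)=I .
\end{equation}
By continuity, $X^\top H+HX\succeq0$ on a closed ball $B\subseteq V$
about $p^*$, of radius $r>0$. Put $W(p):=\delta(p)^\top H\delta(p)$.
Lemma~\ref{lem:midpoint} gives
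\[
  \dot W+2cW=-\delta^\top(X^\top H+HX)\delta\le0
\]
in $B$. Hence, for as long as a solution remains in $B$,
\begin{equation}\label{eq:key}
  e^{2ct}\,W(p(t))\le W(p^0).
\end{equation}
Both directions follow from this inequality.

\emph{Sufficiency.} If $-A$ is Hurwitz, then so is $-M(p^*)$, by
\eqref{eq:block}. Take $c$ small enough that $-X(p^*)$ is Hurwitz. Then
$H\succ0$, so \eqref{eq:key} yields \eqref{eq:edge} with
$C^2=\lambda_{\max}(H)/\lambda_{\min}(H)$. Theorem~\ref{thm:node}
applies with $V_0=B$.

\emph{Necessity.} Suppose that Definition~\ref{def:les} holds, and take
$c<c_0$. Choose $\tau\ge0$ with $2K_0e^{-c_0\tau}<r/2$. Since $p^*$ is
an equilibrium, a solution starting close enough to it stays within
$r/2$ of $p^*$ up to time $\tau$. By \eqref{eq:les}, it then stays
within $r/2$ of $p(\tau)$. So it never leaves $B$. Moreover,
$\delta(q)=0$ and \eqref{eq:les} give $W(p(t))=O(e^{-2c_0t})$. Letting
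$t\to\infty$ in \eqref{eq:key}, we find that $W(p^0)\ge0$ for all $p^0$
near $p^*$.

For any $u\in\R^{dn}$, \eqref{eq:mid} shows that
$\delta(p^*+su)/s\to-2R(p^*)u$ as $s\to0$. Therefore $v^\top Hv\ge0$
for all $v\in T$. Let $z=x+\mathrm{i}y$, with $x,y\in T$, be an
eigenvector of $A$ with eigenvalue $\lambda$. Then
$X(p^*)z=(\lambda-c)z$ by \eqref{eq:block}, and multiplying
\eqref{eq:lyap} by $\bar z^\top$ and $z$ gives
\[
  2(\RE\lambda-c)\,(x^\top Hx+y^\top Hy)=\|z\|^2>0 .
\]
The second factor is nonnegative, so $\RE\lambda>c>0$.

\emph{The quadratic condition.} Any eigenvector $z=x+\mathrm{i}y$ of
$A$, with eigenvalue $\lambda$, satisfies
$(\RE\lambda)\|z\|^2=\langle x,\eta^*x\rangle+\langle y,\eta^*y\rangle$.
So positivity of the form on $T$ makes $-A$ Hurwitz.
\end{proof}

\subsection{Rates and uniformity}

The same argument identifies the rate of convergence.

\begin{corollary}[Rate of convergence]\label{cor:rate}
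Let Assumption~\ref{as:target} hold, and suppose that the least real
part $\alpha$ of an eigenvalue of $A$ is positive. For each
$c\in(0,\alpha)$, the estimates \eqref{eq:edge} and \eqref{eq:node}
hold near $p^*$, with constants and a neighborhood depending on $c$.
Definition~\ref{def:les} cannot hold with $c_0>\alpha$.
\end{corollary}

\begin{proof}
Use $M=\eta+\alpha(I-\Pi)$ in Lemma~\ref{lem:midpoint}, which replaces
the block $I$ in \eqref{eq:block} by $\alpha I$. The sufficiency
argument then allows every $c\in(0,\alpha)$. The necessity argument
gives $\alpha>c$ for all but finitely many $c\in(0,c_0)$, so
$\alpha\ge c_0$.
\end{proof}

We close this section by justifying the uniform constants in
Definition~\ref{def:les}.

\begin{example}[Nonuniform convergence is not enough]\label{ex:uniform}
Take a single edge in dimension $d=1$, with $p^*=(0,1)$. On the
half-plane $p_2>p_1$, use the coordinates $x=\delta(p)$ and $y=p_1$,
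and consider
\[
  \dot x=xy,\qquad \dot y=-x^2 .
\]
This vector field is $\delta$ times a smooth one, so it comes from a
compatible controller. Here $\eta=-y$, and so $A=0$. In the disc
$x^2+y^2<1/4$, every solution is either an equilibrium with $x=0$ or
has the form
\[
  x=\pm\rho\operatorname{sech}(\rho t+b),\qquad
  y=-\rho\tanh(\rho t+b),
\]
with $0<\rho<1/2$ and $b\in\R$. Thus every solution converges
exponentially to a translate of $p^*$ in the disc, although $-A$ is not
Hurwitz. The rate $\rho$ tends to zero as $p^0\to p^*$.
\hfill$\lozenge$
\end{example}

\section{Specialization to Directed Sensing}

Orient the edges of $\G$ and give each edge a real gain $w_{ij}$. In
the directed controller of \cite{TZDS}, an edge is regulated only by
its tail:
\begin{equation}\label{eq:directed}
  \dot p_i=\sum_{j:\,i\to j}w_{ij}\,\delta_{ij}(p)\,(p_i-p_j).
\end{equation}
Let $\overrightarrow R(p)$ be $R(p)$ with, in each row, the entries of
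the head vertex replaced by zeros. Let $D:=\operatorname{diag}(w)$, and
let the columns of $P$ be an orthonormal basis of $T$.

\begin{corollary}[Stability of directed controllers]
Under Assumption~\ref{as:target}, the controller \eqref{eq:directed} is
locally exponentially stable at $p^*$ if and only if $-A_D$ is Hurwitz,
where
\[
  A_D:=2P^\top R(p^*)\overrightarrow R(p^*)^\top DP .
\]
In particular, $A_D+A_D^\top\succ0$ is sufficient.
\end{corollary}

\begin{proof}
System \eqref{eq:directed} is \eqref{eq:loop} with
$\nu=\overrightarrow R^\top D$, and $A_D$ is the matrix of $A$ in the
chosen basis. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Further directions}

Identity \eqref{eq:mid} depends on the measurements being quadratic.
For bearings or angles, the midpoint matrix would be replaced by the
average of ${\rm d}F$ along the segment from $p^*$ to $p$. This average
need not be the differential at any configuration, so our rank argument
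for the continuity of $\Pi$ does not apply as it stands. It would be
useful to have equally explicit projectors for such measurements.

\appendices
\section{Proof of Lemma \ref{lem:lyapunov}}

Let $\chi$ be the characteristic polynomial of $X$. If $X^\top H=-HX$,
then $0=\chi(X^\top)H=H\chi(-X)$. The matrix $\chi(-X)$ is invertible,
because $X$ and $-X$ share no eigenvalue, so $H=0$. The linear map
$H\mapsto X^\top H+HX$ is therefore bijective. The unique solution of
$X^\top H+HX=I$ is symmetric, since its transpose is also a solution.
If $-X$ is Hurwitz, then integrating the derivative of
$e^{-tX^\top}e^{-tX}$ shows that the solution is
$\int_0^\infty e^{-tX^\top}e^{-tX}\,{\rm d}t\succ0$.
\hfill$\qed$

\end{document}
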